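# A Short Proof of Index Optimality for Sequential Sampling with Positive Mean Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A searcher buys independent samples from a family of distributions and, on stopping, keeps the largest value seen. Castañon, Streltsov, and Vakili showed that it is optimal to sample only a choice of largest index and to stop once that index is reached. Their theorem requires a compact set of choices, weakly continuous distributions, rewards uniformly bounded above, and finite mean costs, which their definition of the index requires to be positive. This note proves the theorem by summing one inequality, which holds for every policy and is an equality for the index policy. Neither dynamic programming nor the solution of the single-choice problem is used.**

***Index Terms*—Index policy, optimal stopping, sequential sampling.**

## I. Introduction

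Suppose that a searcher holds a value $y$ and may buy any number of independent samples, one at a time, from a set of choices $I$. Choice $i$ returns a reward $Y_i$ at a random cost with mean $c_i>0$. The searcher wants to maximize the expectation of the largest value held on stopping, less the total amount paid. The index $z_i^*$ of choice $i$ is defined by

$$\mathrm E[(Y_i-z_i^*)^+]=c_i .$$

Chow and Robbins [3] solve the problem for a single choice: one should stop on reaching $z_i^*$, and the resulting value is $\max\{y,z_i^*\}$. Weitzman [8] obtains an index rule for finitely many options that are used up when sampled. Choi [2] gives a recent proof of that rule by induction on the number of options.

Castañon, Streltsov, and Vakili [1] allow unlimited sampling from a compact set of choices. Under the assumptions recalled in Section II, they show that the optimal reward is $\max\{y,z^*\}$, where $z^*=\max_i z_i^*$, and that one choice suffices to earn it. They reduce the problem to a stationary dynamic program and treat $y\ge z^*$ by adding up one-step gains. For $y<z^*$, they use a convergence theorem for value iteration to show that the optimal cost is monotone, and they take the value of the index policy from [3].

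Dughmi *et al.* [4, Th. 3.3] obtain the same rule for reusable batches of finitely many box types, and evaluate it by a geometric waiting-time calculation. (I have not examined the appendix that contains the rest of their proof.)

The shortest earlier arguments that I know pay for each sample with its excess over a fixed level. For one choice, Robbins [6] bounds the final reward by $z^*+\sum_n (Y(n)-z^*)^+$ and applies Wald's identity. For Weitzman's problem, Kleinberg, Waggoner, and Weyl [5] replace each cost by $(Y_i-z_i^*)^+$. They then bound the expected payoff through the capped values $\min\{Y_i,z_i^*\}$ and check that the index policy selects the largest of these. Neither argument is stated for the problem of [1], but both can be adapted to it.

The proof below follows a single quantity, the larger of $z^*$ and the best value seen. On average, no sample raises this quantity by more than it costs, and the index policy breaks even at every step. The upper bound, the value of the index policy, and the finiteness of its cost therefore come from one calculation, with no case distinction on $y$.

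This removes the dynamic program, the monotonicity lemmas, and the appeal to [3] from the proof in [1]. The saving over [5] and [6] is more modest. Each excess is now measured from the current level, so the excesses telescope. No capped values are needed, and no sum of excesses has to be compared with a maximum.

The ingredients are classical. The telescoping is that of [1, Lemma 3], and it also appears in the stopping step of [2]. The function $\max\{z,z^*\}$ comes from [3], and bounding a payoff by a supermartingale goes back to Snell [7]. The point of this note is that the telescoping, started from $\max\{y,z^*\}$ rather than $y$, already proves the whole theorem.

Section II sets up the model. Section III checks that the index policy is well defined and then proves it optimal.

## II. Mathematical Formulation

Each choice $i$ in a nonempty set $I$ has a real reward $Y_i$ with distribution $F_i$ and a nonnegative cost $C_i$ with distribution $G_i$ and mean $c_i$. At each time $n=0,1,\dots$, a policy $\pi$ either stops or selects a choice $i_n\in I$. The decision may depend measurably on the whole past and may be randomized. Let $N\le\infty$ be the number of samples taken.

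Let $\mathcal H_n$ be the history up to and including the decision at time $n$. Independence is used only in the following form: on $\{N>n\}$, given $\mathcal H_n$, the next reward $Y(n+1)$ has distribution $F_{i_n}$ and its cost $C(n+1)$ has distribution $G_{i_n}$.

For an initial value $y\in\mathbb R$, the best value at time $n$ and the total cost are

$$Z_n=\max\{y,Y(1),\dots,Y(\min\{n,N\})\},\qquad K=\sum_{n=1}^{N}C(n).$$

As in the dynamic program of [1], a run that never stops has no terminal payment. The expected reward and its counterpart in the minimization form of [1] are thus

$$R^\pi(y)=\mathrm E[Z_N;\,N<\infty]-\mathrm E[K],\qquad J^\pi(y)=\mathrm E[M-Z_N;\,N<\infty]+\mathrm E[K],$$

where $M$ is the bound given below.

### A. Assumptions

The bounded/compact/continuous (BCC) assumptions of [1] are these.

1) For some finite $M$, $P(Y_i\le M)=1$ for every $i$.
2) The set $I$ is a compact topological space.
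3) The maps $i\mapsto F_i$ and $i\mapsto G_i$ are weakly continuous.

In addition, $0<c_i<\infty$ for every $i$. Finiteness is stated in [1]. Positivity is implicit there: the index is defined as the unique solution of its equation, and if $c_i=0$, every $z\ge M$ is a solution. Remark 1 discusses zero costs.

## III. Optimality of the Index Policy

### A. The Indexes

The expected net gain from one sample of choice $i$, when the value $z$ is in hand, is

$$I_i(z)=\mathrm E[(Y_i-z)^+]-c_i .$$

The following lemma contains the existence statements needed to formulate the theorem.

*Lemma 1:* Under the assumptions of Section II-A:

1) $I_i$ has exactly one zero $z_i^*$, and it is positive to the left of $z_i^*$ and negative to the right;
2) $z_i^*$ attains a maximum $z^*$ over $I$, and $c_i$ attains a minimum $c_{\min}>0$.

*Proof:* The function $z\mapsto\mathrm E[(Y_i-z)^+]$ is continuous, tends to $\infty$ as $z\to-\infty$, and vanishes for $z\ge M$. It is nonincreasing, and it decreases strictly wherever it is positive. It therefore crosses the level $c_i>0$ exactly once, which gives 1).

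For fixed $z$, the map $i\mapsto\mathrm E[(Y_i-z)^+]$ is continuous, because it integrates the bounded continuous function $x\mapsto(\min\{x,M\}-z)^+$ against $F_i$. The mean cost $c_i=\sup_k\mathrm E[\min\{C_i,k\}]$ is a supremum of continuous functions of $i$, so it is lower semicontinuous. Hence the set

$$\{i: z_i^*\ge z\}=\{i: I_i(z)\ge0\}$$

is closed for every $z$, that is, $z_i^*$ is upper semicontinuous. Compactness gives 2). □

*Example:* The index need not be continuous in $i$, although [1] asserts that it is. Let $I=[0,1]$, $Y_i\equiv0$, and $C_0\equiv1$. For $i>0$, let $C_i$ equal $1+1/i$ with probability $i$ and $1$ otherwise. The assumptions hold, yet $z_0^*=-1$ and $z_i^*=-2$ for $i>0$.

Since costs are nonnegative, their expectations can be added term by term:

$$\mathrm E[K]=\sum_{n\ge0}\mathrm E[c_{i_n};\,N>n]\ \ge\ c_{\min}\,\mathrm E[N]. \tag{1}$$

Thus a policy with $\mathrm E[K]<\infty$ stops almost surely. Any other policy has $R^\pi=-\infty$ and $J^\pi=\infty$, because $y\le Z_n\le\max\{y,M\}$. In both cases, $J^\pi=M-R^\pi$.

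### B. The Optimal Policy

Fix a choice $i^*$ with index $z^*$. Let $\pi^*$ be the policy that samples $i^*$ while $Z_n<z^*$ and stops as soon as $Z_n\ge z^*$.

*Theorem 1 ([1, Th. 1]):* Suppose that the BCC assumptions hold and that $0<c_i<\infty$ for all $i$. Then, for every $y\in\mathbb R$ and every policy $\pi$,

$$R^\pi(y)\ \le\ \max\{y,z^*\}\ =\ R^{\pi^*}(y).$$

Equivalently, $\pi^*$ minimizes $J^\pi(y)$, and the optimal cost is $M-\max\{y,z^*\}$.

*Proof:* Put

$$W_n=\max\{Z_n,z^*\}.$$

This sequence is nondecreasing and bounded by a constant. If $N=\infty$, let $W_N$ denote its limit.

On $\{N>n\}$ we have $W_{n+1}-W_n=(Y(n+1)-W_n)^+$ and $W_n\ge z^*\ge z_{i_n}^*$. Therefore

$$\mathrm E[W_{n+1}-W_n\mid\mathcal H_n]\ =\ c_{i_n}+I_{i_n}(W_n)\ \le\ c_{i_n}. \tag{2}$$

Equality holds for $\pi^*$, which samples only when $W_n=z^*$ and only from $i^*$.

Integrate (2) over $\{N>n\}$ and sum over $n$. All terms are nonnegative and the increments telescope, so

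$$\mathrm E[W_N]-W_0\ \le\ \mathrm E[K],\qquad\text{with equality for }\pi^*. \tag{3}$$

In particular, $\pi^*$ has finite expected cost. Policies with infinite expected cost have reward $-\infty$. All others stop almost surely by (1), and satisfy

$$R^\pi(y)=\mathrm E[Z_N]-\mathrm E[K]\ \le\ \mathrm E[W_N]-\mathrm E[K]\ \le\ W_0=\max\{y,z^*\}. \tag{4}$$

For $\pi^*$, the first inequality is an equality because $Z_N\ge z^*$, and the second is an equality by (3). □

*Remark 1—Zero Costs:* Positivity cannot simply be dropped. Take a single free choice with a reward uniform on $(0,1)$, and let $y=1/2$. Every zero of $I_i$ is at least $1$. Whichever zero serves as the index, $\pi^*$ never stops and earns $0<y$.

The statement about $R^\pi$ does hold with zero costs under three provisions: $z_i^*$ is the smallest zero of $I_i$, the largest index is attained, and an endless run is paid $Z_N=\lim_n Z_n$. Indeed, (2)–(4) are then unchanged, and it remains to check that $Z_N\ge z^*$ almost surely under $\pi^*$. If $c_{i^*}>0$, then $c_{i^*}\mathrm E[N]=\mathrm E[K]<\infty$, so $\pi^*$ stops. If $c_{i^*}=0$, then $z^*$ is the essential supremum of $Y_{i^*}$, which almost surely equals the supremum of an infinite sequence of independent samples.

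*Remark 2—Parallel Samples:* The extension in [1] to $d$ independent samples per stage follows by taking $I^d$ as the set of choices and the largest of the $d$ samples as the reward. This set is compact. The reward is at most $M$, and its distribution is weakly continuous because products and continuous images preserve weak convergence. Theorem 1 therefore applies whenever the cost of a stage has a weakly continuous distribution with positive finite mean.

## References

[1] D. Castañon, S. Streltsov, and P. Vakili, "Optimality of index policies for a sequential sampling problem," *IEEE Trans. Automat. Contr.*, vol. 44, no. 1, pp. 145–148, 1999.

[2] M. Choi, "Understanding Pandora's rule: Why it works and when it works," arXiv:2612.02097, 2026.

[3] Y. S. Chow and H. Robbins, "A martingale system theorem and applications," in *Proc. 4th Berkeley Symp. Mathematical Statistics and Probability*, vol. 1, 1961, pp. 93–104.

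[4] S. Dughmi, Y. H. Kalayci, V. Livanos, and A. Prasad, "Batched Pandora's box," arXiv:2609.04059, 2026.

[5] R. Kleinberg, B. Waggoner, and E. G. Weyl, "Descending price optimally coordinates search," arXiv:1603.07682, 2016.

[6] H. Robbins, "Optimal stopping," *Amer. Math. Monthly*, vol. 77, no. 4, pp. 333–343, 1970.

[7] J. L. Snell, "Applications of martingale system theorems," *Trans. Amer. Math. Soc.*, vol. 73, pp. 293–312, 1952.

[8] M. L. Weitzman, "Optimal search for the best alternative," *Econometrica*, vol. 47, no. 3, pp. 641–654, 1979.
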